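\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}

\title[Convergence Rates for Controlled Ginzburg-Landau]{A Short Proof of Convergence Rates for an Optimally Controlled Ginzburg-Landau Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sandberg proved that the value function of a control problem for the one-dimensional Ginzburg-Landau equation, with quadratic costs and a truncated double-well potential, is approximated to second order by piecewise linear finite elements on a uniform mesh. A short proof is given here, valid for initial states in any bounded subset of $H^1_0$. A change of control variable makes the state equation linear, and the estimate then follows from an energy identity in a negative norm. Neither optimal controls nor Hamilton-Jacobi equations enter. The same identity gives first order convergence in time, uniformly in the mesh, for the discrete problem behind the Symplectic Euler method. This part assumes a bound on the discrete energy gradient of the initial state, together with either a parabolic step size restriction or a weakened form of Sandberg's stability hypothesis.
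\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper gives an elementary proof of the error estimates of Sandberg \cite{Sandberg} for optimal control of the real Ginzburg-Landau equation. His main result is that the finite element value function has an error of order $\dx^2$. Following the approach to ordinary differential equations in \cite{SS}, he represents the error through Hamilton-Jacobi equations, one of them on a Hilbert space. That argument needs existence and boundedness of optimal controls, semiconcavity of the value function, a description of its superdifferential, and regularity estimates for the continuous and the discrete Hamiltonian systems. We know of no other proof in the literature. The proof below needs none of these tools.

The problem comes from the stochastic equation
\begin{equation*}
\varphi_t=\delta\varphi_{xx}-\delta^{-1}V'(\varphi)+\sqrt{\varepsilon}\,\eta
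\quad\text{in } Q=(0,T)\times(0,1),
\end{equation*}
with zero Dirichlet data, $\delta>0$, space-time white noise $\eta$, and $V(\varphi)=\frac14(\varphi^2-1)^2$. For small $\delta$ the noiseless equation has two stable stationary states $\varphi_\pm\in H^2\cap H^1_0$. As $\varepsilon\to0$, the probability of passing from one to the other is governed by the least value of the action
\begin{equation*}
\frac12\int_Q\big(\varphi_t-\delta\varphi_{xx}+\delta^{-1}V'(\varphi)\big)^2\,dx\,dt;
\end{equation*}
see \cite{FJ}, and \cite{ERV} for computations. As in \cite{Sandberg}, we modify $V$ outside a large interval, so that $f=\delta^{-1}V'$ is continuously differentiable and
\begin{equation}\label{eq:f}
|f|\le L,\qquad |f'|\le L.
\end{equation}
This is a standing assumption. The appendix shows that it can be removed from the spatial estimate.

The end point is enforced by the penalty $g(v)=K\|v-\varphi_-\|^2$, where $K>0$. For $\varphi_0\in H^1_0$ the \emph{value function} is
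\begin{equation}\label{eq:u}
u(\varphi_0)=\inf_{\alpha\in L^2(Q)}\Big\{\tfrac12\|\alpha\|_Q^2+g\big(\varphi(T)\big)\Big\},
\end{equation}
where $\varphi$ is the mild solution, with zero Dirichlet data, of
\begin{equation}\label{eq:state}
\varphi_t-\delta\varphi_{xx}+f(\varphi)=\alpha,\qquad\varphi(0)=\varphi_0.
\end{equation}
The problem is autonomous, so we always start at time $0$. Let $X\subset H^1_0$ be the space of continuous piecewise linear functions on the uniform mesh of width $\dx=1/M$. For $\bar\varphi_0\in X$ the approximate value is
\begin{equation}\label{eq:ubar}
\bar u(\bar\varphi_0)=\inf_{\bar\alpha\in L^2(0,T;X)}\Big\{\tfrac12\|\bar\alpha\|_Q^2+g\big(\bar\varphi(T)\big)\Big\},
\end{equation}
where $\bar\varphi:[0,T]\to X$ starts at $\bar\varphi_0$ and satisfies
\begin{equation}\label{eq:statebar}
(\bar\varphi_t,\chi)+\delta(\bar\varphi_x,\chi_x)+(f(\bar\varphi),\chi)=(\bar\alpha,\chi)\quad\text{for all }\chi\in X.
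\end{equation}
Both state equations are uniquely solvable, since $f$ is Lipschitz continuous.

We prove that $|u(\varphi_0)-\bar u(\varphi_0)|\le C\dx^2$ for $\varphi_0\in X$, where $C$ depends on $\varphi_0$ only through a bound on its $H^1_0$ norm. Theorem 3.6 of \cite{Sandberg} gives this estimate under the stronger assumption that the second differences of $\varphi_0$ are bounded in the discrete $L^2$ norm.

The proof rests on two observations. First, if $r=\alpha-f(\varphi)$ is taken as the control, the state equation becomes the linear heat equation, and $f$ appears only in the running cost. Second, for every $r\in L^2(Q)$ the final state is approximated to second order in a discrete $H^{-1}$ norm. Such a weak estimate is enough, because the gradient $2K(v-\varphi_-)$ of the penalty is bounded in $H^1_0$ at the final states that matter.

The ingredients have a long history. Testing the error equation with the discrete inverse Laplacian is a classical device from the finite element theory of parabolic equations; see Bramble, Schatz, Thom\'ee and Wahlbin \cite{BSTW} and Thom\'ee \cite{Th80,Th}. Lemma \ref{lem:identity} is a version of it. It is also standard to compare two infima by comparing the functionals on a bounded set. Hong, Jin and Sheng \cite{HJS1} do so for finite-dimensional action functionals, after expressing the control through the path, which is close in spirit to our change of variable. Direct comparisons of costs also appear in \cite{dFN} for ordinary differential equations and in \cite{LVW} for a linear parabolic problem with final time observation. Convergence of optimal values for nonlinear evolution equations is studied in \cite{CKL,HJS2}, and discretized control of the Allen-Cahn equation in \cite{CP}. Our contribution is the combination that reduces the theorems of \cite{Sandberg} to these elementary steps.

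\emph{Notation:} The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_Q$ is the norm of $L^2(Q)$. On $H^1_0$ we use $a(v,w)=\delta(v_x,w_x)$ and $\|v\|_1=a(v,v)^{1/2}$. The $L^2$ projection onto $X$ is $P$, and the nodal interpolant is $I$. The letter $C$ stands for constants that depend only on $\delta$, $L$, $K$, $T$, $\|\varphi_-\|_1$ and the bound $R$ in the statement at hand, never on $\dx$ or $\dt$.

\emph{Outline:} Section \ref{sec:prel} collects standard estimates and carries out the change of variable. Section \ref{sec:space} proves the main theorem. Section \ref{sec:time}, which is not needed for the main theorem, treats the time discretization.

\section{Preliminaries}\label{sec:prel}

We first recall some properties of linear elements. For $v\in H^1_0$ and $\chi\in X$,
\begin{gather}
a(v-Iv,\chi)=0,\label{eq:ritz}\\
\|v-Pv\|\le\|v-Iv\|\le\dx\|v_x\|,\qquad\|v-Iv\|\le\dx^2\|v_{xx}\|,\label{eq:approx}\\
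\|\chi_x\|^2\le12\dx^{-2}\|\chi\|^2,\label{eq:inverse}\\
\|Iv\|_1\le\|v\|_1,\qquad\|Pv\|_1\le5\|v\|_1,\label{eq:stable}
\end{gather}
where the last bound in \eqref{eq:approx} is for $v\in H^2$. Indeed, \eqref{eq:ritz} holds because $v-Iv$ vanishes at the nodes and $\chi_x$ is constant between them. Poincar\'e's inequality on each cell gives \eqref{eq:approx}, and \eqref{eq:inverse} is a computation on one cell. The first bound in \eqref{eq:stable} follows from \eqref{eq:ritz}. For the second, apply \eqref{eq:inverse} and \eqref{eq:approx} to $Pv-Iv=P(v-Iv)$.

For $w\in L^2(0,1)$ define $Gw\in X$ by $a(Gw,\chi)=(w,\chi)$ for all $\chi\in X$, and put $\|w\|_{-1}=\|Gw\|_1$. This seminorm vanishes when $Pw=0$. By the Cauchy-Schwarz and Poincar\'e inequalities,
\begin{equation}\label{eq:dual}
|(w,\chi)|\le\|w\|_{-1}\|\chi\|_1\quad(\chi\in X),\qquad\|w\|_{-1}\le C\|w\|.
\end{equation}

From now on, given $r\in L^2(Q)$, the symbols $\varphi$ and $\bar\varphi$ denote the solutions of the \emph{linear} problems
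\begin{alignat}{2}
\varphi_t-\delta\varphi_{xx}&=r,&\qquad\varphi(0)&=\varphi_0\in H^1_0,\label{eq:heat}\\
(\bar\varphi_t,\chi)+a(\bar\varphi,\chi)&=(r,\chi)\quad(\chi\in X),&\qquad\bar\varphi(0)&=\bar\varphi_0\in X.\label{eq:heatbar}
\end{alignat}

\begin{lemma}\label{lem:energy}
The mild solution of \eqref{eq:heat} lies in $C([0,T];H^1_0)$, its derivatives $\varphi_t$ and $\varphi_{xx}$ lie in $L^2(Q)$, and
\begin{equation*}
\|\varphi(T)\|_1^2+\|\delta\varphi_{xx}\|_Q^2\le\|\varphi_0\|_1^2+\|r\|_Q^2,
\qquad
\|\bar\varphi(T)\|_1^2\le\|\bar\varphi_0\|_1^2+\|r\|_Q^2.
\end{equation*}
\end{lemma}

\begin{proof}
The sine coefficients $c_k$ of $\varphi$ and $r_k$ of $r$ satisfy $c_k'+\kappa_kc_k=r_k$, with $\kappa_k=\delta\pi^2k^2$. Squaring gives
\begin{equation*}
(c_k')^2+(\kappa_kc_k)^2+(\kappa_kc_k^2)'=r_k^2.
\end{equation*}
Integrate in time and sum over $k$ to get the claims about $\varphi$. For $\bar\varphi$, take $\chi=\bar\varphi_t$ in \eqref{eq:heatbar} and integrate.
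\end{proof}

We now write the two control problems in the variable $r$. Put
\begin{equation*}
J(r)=\tfrac12\|r+f(\varphi)\|_Q^2+g\big(\varphi(T)\big),\qquad
\bar J(r)=\tfrac12\|r+f(\bar\varphi)\|_Q^2+g\big(\bar\varphi(T)\big).
\end{equation*}
Both functionals are defined on the same space $L^2(Q)$.

\begin{lemma}\label{lem:change}
We have $u(\varphi_0)=\inf J$ and $\bar u(\bar\varphi_0)=\inf\bar J$. If $\|\varphi_0\|_1,\|\bar\varphi_0\|_1\le R$, then both values are at most $C$, and both infima may be restricted to one ball $\|r\|_Q\le\rho$ with $\rho\le C$.
\end{lemma}

\begin{proof}
A pair $(\alpha,\varphi)$ solves \eqref{eq:state} exactly when $\varphi$ solves \eqref{eq:heat} with $r=\alpha-f(\varphi)$, and its cost is then $J(r)$. Likewise a solution $(\bar\alpha,\bar\varphi)$ of \eqref{eq:statebar} has cost $\bar J(r)$ with $r=\bar\alpha-f(\bar\varphi)$. Conversely, any $r$ yields a solution of \eqref{eq:statebar} with $\bar\alpha=P(r+f(\bar\varphi))$, whose cost is at most $\bar J(r)$. This proves the two formulas.

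Lemma \ref{lem:energy} gives $J(0),\bar J(0)\le C$. By \eqref{eq:f}, both $J(r)$ and $\bar J(r)$ are at least $\frac12(\|r\|_Q-L\sqrt T)^2$ when $\|r\|_Q\ge L\sqrt T$. So outside a ball of radius $C$ they exceed their values at $r=0$.
\end{proof}

\section{Discretization in space}\label{sec:space}

The errors in space and in time will both be controlled by the following identity.

\begin{lemma}\label{lem:identity}
Let $e\in H^1(0,T;L^2)$ and $d\in L^2(0,T;X)$ satisfy
\begin{equation*}
(e_t,\chi)+a(d,\chi)=0\quad\text{for almost every $t$ and all }\chi\in X.
\end{equation*}
Then
\begin{equation*}
\|e(T)\|_{-1}^2+\|e\|_Q^2+\|d\|_Q^2=\|e(0)\|_{-1}^2+\|e-d\|_Q^2.
\end{equation*}
\end{lemma}

\begin{proof}
Take $\chi=2Ge$. By the definition of $G$,
\begin{align*}
2(e_t,Ge)&=2a(Ge_t,Ge)=\frac{d}{dt}\|e\|_{-1}^2,\\
2a(d,Ge)&=2(e,d)=\|e\|^2+\|d\|^2-\|e-d\|^2.
\end{align*}
Add and integrate over $(0,T)$.
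\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:space}
Assume \eqref{eq:f}. If $\varphi_0\in H^1_0$ and $\bar\varphi_0\in X$ satisfy $\|\varphi_0\|_1,\|\bar\varphi_0\|_1\le R$, then
\begin{equation*}
|u(\varphi_0)-\bar u(\bar\varphi_0)|\le C\big(\dx^2+\|\varphi_0-\bar\varphi_0\|_{-1}\big).
\end{equation*}
\end{thm}

\begin{remark}
Gr\"onwall's lemma is never used, and the proof gives a constant that is polynomial in $\delta$, $\delta^{-1}$, $L$, $K$, $T$, $R$ and $\|\varphi_-\|_1$. The argument in \cite{Sandberg} passes through factors $\exp(T\sup|V''|/\delta)$.
\end{remark}

\begin{proof}
Write $\omega=\dx^2+\|\varphi_0-\bar\varphi_0\|_{-1}$. By Lemma \ref{lem:change} it suffices to show that $|J(r)-\bar J(r)|\le C\omega$ whenever $\|r\|_Q\le\rho$. Fix such an $r$ and put $e=\varphi-\bar\varphi$. By Lemma \ref{lem:energy}, the norms $\|\varphi_{xx}\|_Q$, $\|\varphi(T)\|_1$ and $\|\bar\varphi(T)\|_1$ are at most $C$.

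\emph{Step 1. The states.} Subtracting \eqref{eq:heatbar} from \eqref{eq:heat} and using \eqref{eq:ritz}, we get $(e_t,\chi)+a(Ie,\chi)=0$ for all $\chi\in X$. Moreover $e-Ie=\varphi-I\varphi$. Lemma \ref{lem:identity} with $d=Ie$ and the bound \eqref{eq:approx} therefore give
\begin{equation*}
\|e(T)\|_{-1}^2+\|e\|_Q^2\le\|e(0)\|_{-1}^2+\dx^4\|\varphi_{xx}\|_Q^2\le C\omega^2.
\end{equation*}

\emph{Step 2. The running costs.} By \eqref{eq:f},
\begin{equation*}
\Big|\tfrac12\|r+f(\varphi)\|_Q^2-\tfrac12\|r+f(\bar\varphi)\|_Q^2\Big|
\le\big(\|r\|_Q+L\sqrt T\big)L\|e\|_Q\le C\omega.
\end{equation*}

\emph{Step 3. The final costs.} Let $w=\varphi(T)+\bar\varphi(T)-2\varphi_-$, so that $\|w\|_1\le C$. Then
\begin{align*}
g\big(\varphi(T)\big)-g\big(\bar\varphi(T)\big)&=K\big(e(T),w\big)\\
&=K\big(e(T),Pw\big)+K\big(e(T)-Pe(T),\,w-Pw\big).
\end{align*}
By \eqref{eq:dual} and \eqref{eq:stable}, the first term has modulus at most $5K\|e(T)\|_{-1}\|w\|_1\le C\omega$. By \eqref{eq:approx}, the second has modulus at most $K\dx^2\|e_x(T)\|\,\|w_x\|\le C\dx^2$.
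\end{proof}

The spatial results of \cite{Sandberg}, namely Theorem 3.6 and Corollary 3.10 there, are special cases.

\begin{cor}\label{cor:space}
Assume \eqref{eq:f}.

\textup{(a)} Let $\varphi_0\in X$ have nodal values $\xi_i$, and put $(D^2\xi)_i=(\xi_{i+1}-2\xi_i+\xi_{i-1})/\dx^2$. If $\dx\sum_{i=1}^{M-1}(D^2\xi)_i^2\le R^2$, then
\begin{equation*}
|u(\varphi_0)-\bar u(\varphi_0)|\le C\dx^2.
\end{equation*}

\textup{(b)} For the stable state $\varphi_+$,
\begin{equation*}
|u(\varphi_+)-\bar u(P\varphi_+)|+|u(\varphi_+)-\bar u(I\varphi_+)|\le C\dx^2.
\end{equation*}
\end{cor}

\begin{proof}
(a) Summation by parts gives
\begin{equation*}
\|(\varphi_0)_x\|^2=-\dx\sum_{i=1}^{M-1}\xi_i(D^2\xi)_i\le R\max_i|\xi_i|\le R\|(\varphi_0)_x\|.
\end{equation*}
Hence $\|\varphi_0\|_1\le C$, and Theorem \ref{thm:space} applies with $\bar\varphi_0=\varphi_0$.

(b) Since $\delta(\varphi_+)_{xx}=f(\varphi_+)$, the $H^2$ norm of $\varphi_+$ is at most $C$. Let $\bar\varphi_0$ be $P\varphi_+$ or $I\varphi_+$. Then $\|\bar\varphi_0\|_1\le C$ by \eqref{eq:stable}, and $\|\varphi_+-\bar\varphi_0\|_{-1}\le C\dx^2$ by \eqref{eq:dual} and \eqref{eq:approx}. Apply Theorem \ref{thm:space}.
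\end{proof}

\section{Discretization in time}\label{sec:time}

Let $\dt=T/N$, $t_n=n\dt$ and $\partial\psi^n=(\psi^{n+1}-\psi^n)/\dt$. Sums over $n$ run from $0$ to $N-1$. Define $A:X\to X$ by $(A\psi,\chi)=a(\psi,\chi)$, and let
\begin{equation*}
F(\psi)=A\psi+Pf(\psi)
\end{equation*}
be the discrete energy gradient. The forward Euler version of \eqref{eq:ubar} is
\begin{equation}\label{eq:utilde}
\tilde u(\bar\varphi_0)=\min_{\tilde\alpha^n\in X}\Big\{\frac{\dt}2\sum_n\|\tilde\alpha^n\|^2+g(\tilde\varphi^N)\Big\},
\end{equation}
where
\begin{equation}\label{eq:euler}
\partial\tilde\varphi^n+F(\tilde\varphi^n)=\tilde\alpha^n,\qquad\tilde\varphi^0=\bar\varphi_0.
\end{equation}
The minimum exists because the cost is continuous and coercive on $X^N$.

For the explicit scheme we use one of two stability conditions. The first restricts the step size:
\begin{equation}\label{eq:cfl}
12\,\delta\,\dt\le\dx^2.
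\end{equation}
The second concerns a sequence $\psi^0,\dots,\psi^N$ in $X$:
\begin{equation}\label{eq:incr}
\sum_n\|\psi^{n+1}-\psi^n\|_1^2\le R.
\end{equation}
The next lemma treats the forward ($\sigma=0$) and backward ($\sigma=1$) Euler schemes for the linear equation \eqref{eq:heatbar} together.

\begin{lemma}\label{lem:euler}
Let $\|\bar\varphi_0\|_1,\|r\|_Q\le R$, and let $r^n$ be the mean of $Pr$ over $(t_n,t_{n+1})$. For $\sigma\in\{0,1\}$ define $\psi^n\in X$ by
\begin{equation}\label{eq:theta}
\partial\psi^n+A\psi^{n+\sigma}=r^n,\qquad\psi^0=\bar\varphi_0,
\end{equation}
and put $\psi(t)=\psi^{n+\sigma}$ on $(t_n,t_{n+1})$. If $\sigma=0$, assume \eqref{eq:cfl} or \eqref{eq:incr}. Then $\dt\sum_n\|\partial\psi^n\|^2\le C$, and
\begin{equation*}
\Big|\tfrac12\|r+f(\psi)\|_Q^2+g(\psi^N)-\bar J(r)\Big|\le C\dt.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1.} Take the inner product of \eqref{eq:theta} with $2\dt\,\partial\psi^n$, and use $2(r^n,\partial\psi^n)\le2\|r^n\|^2+\frac12\|\partial\psi^n\|^2$. This gives
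\begin{equation*}
\tfrac32\dt\|\partial\psi^n\|^2+\|\psi^{n+1}\|_1^2-\|\psi^n\|_1^2
\le(1-2\sigma)\|\psi^{n+1}-\psi^n\|_1^2+2\dt\|r^n\|^2.
\end{equation*}
The first term on the right is nonpositive if $\sigma=1$. Under \eqref{eq:cfl} it is at most $\dt\|\partial\psi^n\|^2$, by \eqref{eq:inverse}. Under \eqref{eq:incr} its sum over $n$ is at most $R$. Since $\dt\sum_n\|r^n\|^2\le R^2$, in every case
\begin{equation*}
\|\psi^N\|_1^2+\dt\sum_n\|\partial\psi^n\|^2\le C.
\end{equation*}

\emph{Step 2.} Let $y(t)=\bar\varphi_0+\int_0^t(Pr-A\psi)\,ds$. Then $y(t_n)=\psi^n$, and $y_t=\partial\psi^n+Pr-r^n$ on $(t_n,t_{n+1})$, so $\|y_t\|_Q\le C$. On each time interval $\psi$ equals an end value of $y$, whence
\begin{equation*}
\|y-\psi\|_Q\le\dt\|y_t\|_Q\le C\dt.
\end{equation*}
The functions $e=y-\bar\varphi$ and $d=\psi-\bar\varphi$ satisfy $e_t+Ad=0$ and $e(0)=0$. Lemma \ref{lem:identity} gives
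\begin{equation*}
\|\psi^N-\bar\varphi(T)\|_{-1}+\|\psi-\bar\varphi\|_Q\le C\dt.
\end{equation*}
Now repeat Steps 2 and 3 of the proof of Theorem \ref{thm:space}, with $\psi$ and $\psi^N$ in place of $\varphi$ and $\varphi(T)$. The term containing $e(T)-Pe(T)$ vanishes this time, since $e(T)\in X$.
\end{proof}

\begin{thm}\label{thm:time}
Assume \eqref{eq:f}, and let $\bar\varphi_0\in X$ satisfy $\|F(\bar\varphi_0)\|\le R$. Then, for all $\dx$ and $\dt$,
\begin{equation*}
\tilde u(\bar\varphi_0)\le\bar u(\bar\varphi_0)+C\dt.
\end{equation*}
If in addition \eqref{eq:cfl} holds, or the states $\tilde\varphi^n$ of some minimizer in \eqref{eq:utilde} satisfy \eqref{eq:incr}, then
\begin{equation*}
|\tilde u(\bar\varphi_0)-\bar u(\bar\varphi_0)|\le C\dt.
\end{equation*}
\end{thm}

\begin{remark}
This contains Theorem 4.1 of \cite{Sandberg}. There it is assumed that $F(\bar\varphi_0)=0$ and that $\|\tilde\varphi_x^{n+1}-\tilde\varphi_x^n\|\le B\dt$ along an optimal trajectory, with the same bound along a second, auxiliary trajectory. The first of these bounds already gives \eqref{eq:incr} with $R=\delta B^2T^2$. Under \eqref{eq:cfl} no assumption on trajectories is needed.
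\end{remark}

\begin{proof}
Since $\|\bar\varphi_0\|_1^2=(F(\bar\varphi_0)-f(\bar\varphi_0),\bar\varphi_0)\le(R+L)\|\bar\varphi_0\|$, we have $\|\bar\varphi_0\|_1\le C$.

\emph{Step 1. Upper bound.} Let $\|r\|_Q\le\rho$, with $\rho$ from Lemma \ref{lem:change}, and let $\psi^n$ solve \eqref{eq:theta} with $\sigma=1$. Put
\begin{equation*}
F^n=F(\psi^n),\qquad\tilde\alpha^n=\partial\psi^n+F^n,\qquad\beta^n=\partial\psi^n+F^{n+1}.
\end{equation*}
Then $\psi^n$ solves the forward scheme \eqref{eq:euler} with the control $\tilde\alpha^n$. By \eqref{eq:f} and the positivity of $A$, we have $(\partial\psi^n,F^{n+1}-F^n)\ge-L\dt\|\partial\psi^n\|^2$. Expanding the squares therefore gives
\begin{equation*}
\|\tilde\alpha^n\|^2-\|\beta^n\|^2\le\|F^n\|^2-\|F^{n+1}\|^2+2L\dt\|\partial\psi^n\|^2.
\end{equation*}
Also $\beta^n=r^n+Pf(\psi^{n+1})$ is the mean of $P(r+f(\psi))$ over $(t_n,t_{n+1})$, so $\dt\sum_n\|\beta^n\|^2\le\|r+f(\psi)\|_Q^2$. Summing over $n$, and using $\|F^0\|\le R$ and both conclusions of Lemma \ref{lem:euler}, we obtain
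\begin{equation*}
\tilde u(\bar\varphi_0)\le\tfrac12\|r+f(\psi)\|_Q^2+g(\psi^N)+C\dt\le\bar J(r)+C\dt.
\end{equation*}
Take the infimum over $r$.

\emph{Step 2. Lower bound.} Take a minimizer $(\tilde\alpha^n,\tilde\varphi^n)$, chosen to satisfy \eqref{eq:incr} if \eqref{eq:cfl} fails. Put $r=\tilde\alpha^n-f(\tilde\varphi^n)$ on $(t_n,t_{n+1})$. Step 1 shows that $\tilde u(\bar\varphi_0)\le C$, so $\|r\|_Q\le C$. For this $r$ the solution of \eqref{eq:theta} with $\sigma=0$ is $\psi^n=\tilde\varphi^n$. Lemmas \ref{lem:euler} and \ref{lem:change} give
\begin{equation*}
\tilde u(\bar\varphi_0)=\tfrac12\|r+f(\psi)\|_Q^2+g(\psi^N)\ge\bar J(r)-C\dt\ge\bar u(\bar\varphi_0)-C\dt.\qedhere
\end{equation*}
\end{proof}

It remains to connect \eqref{eq:utilde} with the Symplectic Euler method
\begin{equation}\label{eq:sympl}
\begin{aligned}
\tilde\varphi^{n+1}&=\tilde\varphi^n-\dt\big(F(\tilde\varphi^n)+\tilde\lambda^{n+1}\big),&\tilde\varphi^0&=\bar\varphi_0,\\
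\tilde\lambda^n&=\tilde\lambda^{n+1}-\dt\,F'(\tilde\varphi^n)\tilde\lambda^{n+1},&\tilde\lambda^N&=2K(\tilde\varphi^N-P\varphi_-).
\end{aligned}
\end{equation}
Here $F'(\psi)\chi=A\chi+P(f'(\psi)\chi)$, which is a symmetric operator on $X$. The following is Theorem 4.5 of \cite{Sandberg}.

\begin{thm}
Every minimizer in \eqref{eq:utilde} gives a solution of \eqref{eq:sympl} with $\tilde\lambda^{n+1}=-\tilde\alpha^n$.
\end{thm}

\begin{proof}
By \eqref{eq:euler}, the cost is a differentiable function of the unconstrained variables $\tilde\varphi^1,\dots,\tilde\varphi^N\in X$. Its partial gradients vanish at a minimizer:
\begin{align*}
\tilde\alpha^{n-1}-\tilde\alpha^n+\dt\,F'(\tilde\varphi^n)\tilde\alpha^n&=0\qquad(1\le n<N),\\
\tilde\alpha^{N-1}+2K(\tilde\varphi^N-P\varphi_-)&=0.
\end{align*}
Together with \eqref{eq:euler} this is \eqref{eq:sympl}, whose second equation for $n=0$ merely defines $\tilde\lambda^0$.
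\end{proof}

The system \eqref{eq:sympl} may have further solutions. As in \cite{Sandberg}, the error estimate concerns those that come from global minimizers.

\section{Appendix}

We check that Theorem \ref{thm:space} also holds for the unmodified potential $V_0(\varphi)=\frac14(\varphi^2-1)^2$, with states taken in $C([0,T];H^1_0)$. Let $\|\varphi_0\|_1,\|\bar\varphi_0\|_1\le R$. For $s\ge R\delta^{-1/2}$, let $V_s\ge0$ be a $C^2$ function with bounded first and second derivatives that equals $V_0$ on $[-s,s]$.

Let $V$ be $V_0$ or $V_s$, and let $(\alpha,\varphi)$ solve \eqref{eq:state}. Then $\alpha-f(\varphi)\in L^2(Q)$, so Lemma \ref{lem:energy} allows us to test the equation with $\varphi_t$. Since $|\varphi_0|\le s$, this gives
\begin{equation*}
\tfrac12\|\varphi(t)\|_1^2+\delta^{-1}\!\int_0^1V(\varphi(t))\,dx
\le\tfrac12\|\varphi_0\|_1^2+\delta^{-1}\!\int_0^1V_0(\varphi_0)\,dx+\tfrac14\|\alpha\|_Q^2.
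\end{equation*}
Hence $\max|\varphi|\le C_0(1+\|\alpha\|_Q)$, where $C_0$ depends only on $R$ and $\delta$. The same computation applies to \eqref{eq:statebar}.

For $s\ge C_0$, the uncontrolled states for $V_s$ are thus also states for $V_0$, and their costs are bounded by a number $C_1$ independent of $s$ and $\dx$. In all four problems we may therefore restrict the controls to $\|\alpha\|_Q^2\le2C_1$. If $s\ge C_0(1+\sqrt{2C_1})$, the corresponding states never leave $[-s,s]$. So $V_0$ and $V_s$ give the same values $u(\varphi_0)$ and $\bar u(\bar\varphi_0)$, and Theorem \ref{thm:space} for $V_s$ yields the estimate for $V_0$.

\end{document}
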